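\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\A}{\mathbb A}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bfs}{\boldsymbol}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}

\title[Parametrizations of algebraic matroids]{Polynomial and rational
parametrizations of algebraic matroids over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{05B35 (Primary); 12F20, 14G15, 14M20, 14R10 (Secondary)}
\keywords{Algebraic matroids; Polynomial maps; Unirational varieties;
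Group configurations; Dowling geometries; Entropic polymatroids.}

\begin{abstract}
In his study of entropy approximations, Matera represents algebraic
matroids by rational functions, and then by polynomials. We ask whether
every algebraic matroid can be so represented. The answer is negative
at both steps, over every finite field and already in rank three, and
no change of the base field helps.

More precisely, let $W$ be an absolutely irreducible affine variety of
dimension at least three over a finite field, and consider the matroid
of all polynomial functions of degree at most $d$ on $W$. Assume that
$d$ exceeds the characteristic and the degrees of a set of generators
of the ideal of $W$. We prove that this matroid is representable by
rational functions if and only if $W$ is unirational, and by
polynomials if and only if there is a dominant morphism from an affine
space to $W$.

We also show that neither class of matroids is closed under
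contraction, and that the twelve-element Dowling geometry over $\Z/3\Z$
is representable by rational functions over $\F_3$ but not by
polynomials over any field of characteristic three.
\end{abstract}
\maketitle

\section{Introduction}

An algebraic matroid records which subsets of a finite family of
elements of a field extension $\LL/\K$ are algebraically dependent (see
\cite{Oxley11}). The classical definition puts no restriction on $\LL$.
In applications the family usually consists of polynomials. This is the
case, for instance, for the secret sharing schemes of \cite{BeFaMo25}
in which each share is a polynomial in the secret and some random
field elements.

Mat\'u\v{s} \cite{Matus24} proved that the rank function of an
algebraic matroid is a limit of normalized entropy functions, by
choosing a random rational point on an associated variety $V$. Matera
\cite{Matera25} gave explicit bounds for the error. His definition of
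an algebraic matroid requires $\LL$ to be purely transcendental over
the base field, and his study of $V$ treats the elements of the family
as polynomials, so that $V$ is the closure of the image of an affine
space.

Accordingly, we call a matroid \emph{rational over $\K$} if it is
represented by elements of some field $\K(X_1,\ldots,X_s)$, and
\emph{polynomial over $\K$} if it is represented by elements of some
ring $\K[X_1,\ldots,X_s]$. Is every algebraic matroid rational? Is every
rational matroid polynomial? The difficulty is that a matroid has many
representations. Each element may be replaced by an algebraic function
of itself, which changes $V$, and there may be other representations
unrelated to the given one.

Over an algebraically closed field of characteristic zero both answers
are positive, since algebraic matroids are then linear
\cite{Ingleton71}. Over other fields of characteristic zero there are
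arithmetic obstructions (see \cite[\S 3]{RoSiTh25}), which disappear
when the field is enlarged. We have not found either question treated
in positive characteristic.

In this paper we show that there the obstructions are geometric, and we
determine them exactly for a large family of matroids. For an
absolutely irreducible affine variety $W\subset\A^N$ defined over a
finite field $\G$, let ${\sf M}_d(W)$ be the algebraic matroid of the
finitely many elements of the coordinate ring $\G[W]$ given by
polynomials of degree at most $d$. Its rank is $\dim W$.

\begin{theorem}\label{th: main}
Let $\G$ be a finite field of characteristic $p$, and let
$W\subset\A^N$ be an absolutely irreducible affine $\G$--variety of
dimension at least $3$, whose ideal is generated in degree at most $e$.
Let $d>\max\{p,e\}$, and let $\K$ be a field containing $\G$.
\begin{enumerate}
\item ${\sf M}_d(W)$ is polynomial over $\K$ if and only if there is a
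dominant morphism $\A^s\to W$ defined over $\K$, for some $s$.
\item ${\sf M}_d(W)$ is rational over $\K$ if and only if it is a minor
of a rational matroid over $\K$, if and only if $W$ is unirational over
$\K$.
\end{enumerate}
Over a field containing no copy of $\G$, the matroid ${\sf M}_d(W)$ is
not a minor of a rational matroid.
\end{theorem}

This answers both questions in the negative. In fact there are four
different classes.

\begin{theorem}\label{th: hierarchy}
Over every finite field $\G$ we have strict inclusions of classes of
matroids
$$\{\text{polynomial}\}\subsetneq\{\text{rational}\}\subsetneq
\{\text{minors of polynomial}\}\subsetneq\{\text{algebraic}\}.$$
For each inclusion there is a matroid of rank $3$ which belongs to the
larger class over $\G$ and does not belong to the smaller class over any
field. Neither of the first two classes is closed under contraction.
\end{theorem}

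Rank $3$ is the least possible. The matroids of Theorem
\ref{th: hierarchy} are large, but in a fixed characteristic the first
gap is visible in a small classical example.

\begin{theorem}\label{th: Dowling}
The Dowling geometry of rank $3$ over $\Z/3\Z$, which has $12$
elements, is rational over $\F_3$. It is not polynomial over any field
of characteristic $3$.
\end{theorem}

The proof of Theorem \ref{th: main} has two parts. The first shows that
any representation of ${\sf M}_d(W)$ in a field $\LL$ comes from a ring
homomorphism $\G[W]\to\LL$. It rests on the work of Evans and
Hrushovski \cite{EvHr91} on group configurations. The idea of
recovering a field from algebraic dependence is also theirs
\cite{EvHr95}. They, and later Gismatullin \cite{Gismatullin08}, use
the whole infinite geometry of an extension of transcendence degree at
least $5$. Boege and Yashfe \cite{BoYa26} link the additive and
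multiplicative groups by means of a finite matroid, to prove that
algebraicity is undecidable, and Grund \cite{Grund26} glues group
configurations in his work on duality. We need a finite statement in
rank $3$ which respects the field $\LL$, and we prove it directly.

A reconstruction of this kind yields only a rational map to $W$, and so
it cannot distinguish polynomials from rational functions. The second
part of the proof supplies the following criterion, valid in any
characteristic.

\begin{proposition}\label{prop: criterion}
Let $\K$ be a field and let $x,y\in\K(X_1,\ldots,X_s)$ be algebraically
independent over $\K$. Suppose that each integer linear combination of
the monomials $x^iy^j$ with $i+j\le3$ is algebraic over $\K(g)$ for some
polynomial $g\in\K[X_1,\ldots,X_s]$, which may depend on the
combination. Then $x$ and $y$ are polynomials.
\end{proposition}

Its proof uses valuations to study a multiplicative relation among
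algebraic functions of one variable. Relations of this type also appear
in the work of Bogomolov and Tschinkel \cite{BoTs09}.

Section \ref{section: preliminaries} collects the results that we
quote. Section \ref{section: representations} describes the
representations of ${\sf M}_d(W)$ and of its contractions. Section
\ref{section: main} proves the four statements above, and ends with a
consequence for the entropy approximations of \cite{Matera25}.

\section{Preliminaries}\label{section: preliminaries}

\subsection{Matroids and their representations}

We follow the terminology of \cite{Oxley11}. A \emph{representation} of
a matroid ${\sf M}:=(\mathcal E,r)$ in a field extension $\LL/\K$ is a
family $(g_i)_{i\in\mathcal E}$ of elements of $\LL$ such that
$r(\mathcal A)$ is the transcendence degree of
$\K(g_i:i\in\mathcal A)$ over $\K$ for each
$\mathcal A\subset\mathcal E$. The matroid is \emph{algebraic over
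$\K$} if it has a representation in some extension of $\K$. The
\emph{associated variety} of a representation is the zero set of the
ideal of relations among the $g_i$. For $\mathcal T\subset\mathcal E$,
the same elements represent the contraction ${\sf M}/\mathcal T$ over
the field $\K(g_i:i\in\mathcal T)$. Minors of algebraic matroids over
$\K$ are algebraic over $\K$ (see \cite[\S 6.7]{Oxley11}). Two elements
are \emph{interalgebraic} over $\K$ if each is algebraic over the field
generated over $\K$ by the other.

We write $\bfs X:=(X_1,\ldots,X_s)$. An absolutely irreducible variety
$W$ is \emph{unirational over $\K$} if there is a dominant rational map
from some $\A^s$ to $W$ defined over $\K$.

\subsection{One-dimensional algebraic groups}

Let $k\subset\Omega$ be algebraically closed fields, and let $G$ be a
connected one-dimensional algebraic group over $k$, written additively.
It is the additive group, the multiplicative group, or an elliptic
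curve. Its endomorphism ring has a skew field of fractions $D_G(k)$
(see \cite[\S 3]{EvHr91} or \cite{BoCaDr22}). This is $\Q$ for the
multiplicative group, and $\operatorname{End}(G)\otimes\Q$ for an
elliptic curve. For the additive group it has the same characteristic
as $k$.

A nonzero endomorphism of $G$ is surjective with finite fibers, so it
acts bijectively on $G(\Omega)/G(k)$. Hence this quotient is a left
vector space over $D_G(k)$. For $a\in\Omega$ or $a\in G(\Omega)$, let
$[a]$ be the algebraic closure of $k(a)$ in $\Omega$. In the second case
$[a]$ depends only on the subspace spanned by the class of $a$. It
follows that, in the span of algebraically independent points, linear
independence over $D_G(k)$ and algebraic independence over $k$ agree.

Let $g_1,g_2,g_{12}\in\Omega$, with $g_1,g_2$ algebraically independent
over $k$. We say that a pair $(a_1,a_2)$ in $G(\Omega)/G(k)$
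\emph{fits} $(g_1,g_2,g_{12})$ if
$$[a_1]=[g_1],\qquad [a_2]=[g_2],\qquad [a_1-a_2]=[g_{12}].$$
A \emph{group configuration} is a representation
$(g_1,g_2,g_3,g_{12},g_{13},g_{23})$ in $\Omega/k$ of the matroid of
the complete graph $K_4$, labeled so that its three-point lines are
$\{g_{12},g_{13},g_{23}\}$ and the sets $\{g_i,g_j,g_{ij}\}$. We use the
following results of \cite[Theorems 2.1.2 and 2.2.2]{EvHr91}; for these
formulations see also \cite[Proposition 2.6 and \S 5]{Grund26}.

\begin{theorem}[Evans--Hrushovski]\label{th: EH}\
\begin{enumerate}
\item For any group configuration there are a connected one-dimensional
algebraic group $G$ over $k$ and $a_1,a_2,a_3\in G(\Omega)/G(k)$ such
that $(a_i,a_j)$ fits $(g_i,g_j,g_{ij})$ for all $i<j$.
\item Suppose that pairs $(a_1,a_2)$ and $(a_1',a_2')$, for two such
groups $G$ and $G'$, fit the same triple. Then $(a_1,a_1')$ and
$(a_2,a_2')$ lie, modulo $k$--points, in one connected one-dimensional
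subgroup of $G\times G'$, which is defined over $k$ and projects onto
both factors.
\end{enumerate}
\end{theorem}

The subgroup in (2) induces a group isomorphism
$\gamma:G(\Omega)/G(k)\to G'(\Omega)/G'(k)$ with $[\gamma a]=[a]$ for
all $a$, and $\gamma a_i=a_i'$ for $i=1,2$. If $G=G'$, then $\gamma$ is
a nonzero element of $D_G(k)$.

\begin{lemma}\label{lemma: fitting}\
\begin{enumerate}
\item If $(a_1,a_2)$ and $(a_1,a_2')$ fit the same triple, then
$a_2=a_2'$.
\item Given a group configuration and a pair $(a_1,a_2)$ in
$G(\Omega)/G(k)$ which fits $(g_1,g_2,g_{12})$, there is
$a_3\in G(\Omega)/G(k)$ such that $(a_i,a_3)$ fits $(g_i,g_3,g_{i3})$
for $i=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1) we have $\gamma a_1=a_1\ne0$, so $\gamma=1$. For (2), take
$a_1',a_2',a_3'$ from Theorem \ref{th: EH}(1), take $\gamma$ with
$\gamma a_i=a_i'$ for $i=1,2$, and put $a_3:=\gamma^{-1}a_3'$.
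\end{proof}

For the additive group over an algebraically closed field
$A\subset\Omega$ of characteristic $p>0$ we write $D(A)$ for the skew
field above. The endomorphisms are the polynomials $\sum c_iF^i$ in the
Frobenius map $F$, with $c_i\in A$ and $Fc=c^pF$. Each element of $D(A)$
is a fraction $Q^{-1}P$ of such polynomials, and $D(A)$ embeds in the
skew field $A(\!(F)\!)$ of Laurent series. If $A\subset B$, then
$D(A)\subset D(B)$ and the projection $\Omega/A\to\Omega/B$ is
$D(A)$--linear.

\subsection{Rational functions}

We need the extension of L\"uroth's theorem due to Gordan, Noether,
Igusa and Schinzel (see \cite[\S 1.2]{Schinzel00}).

\begin{theorem}\label{th: Luroth}
A field between $\K$ and $\K(\bfs X)$ of transcendence degree $1$ over
$\K$ has the form $\K(h)$. If it contains a nonconstant polynomial, then
$h$ can be chosen to be a polynomial.
\end{theorem}

\subsection{Rational points}

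Let $V$ be an absolutely irreducible affine or projective variety of
dimension $m\ge1$ over a finite field $\G$. Let $\operatorname{Alb}V$ be
its Albanese variety in the sense of Weil, which is universal for
rational maps from $V$ to abelian varieties. Let
$\omega_1,\ldots,\omega_{2a}$ be the Frobenius eigenvalues of
$\operatorname{Alb}V$, where $a:=\dim\operatorname{Alb}V$ and
$|\omega_i|=|\G|^{1/2}$. If $\F$ is the extension of $\G$ of degree $n$
and $q:=|\F|$, then
\begin{equation}\label{eq: Albanese}
|V(\F)|=q^m-q^{m-1}(\omega_1^n+\cdots+\omega_{2a}^n)+\mathcal O(q^{m-1}),
\end{equation}
with a constant independent of $\F$. The projective case is in
\cite[\S\S 10--11]{GhLa02}, and passing to the projective closure adds
$\mathcal O(q^{m-1})$ points. We use this only in Section
\ref{subsec: entropy}.

\section{On the representations of the matroid of an affine variety}
\label{section: representations}

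Let $\G$, $p$, $W$, $e$ and $d>\max\{p,e\}$ be as in Theorem
\ref{th: main}. Note that $d\ge3$. Put $R:=\G[W]$, and let
$R_j\subset R$ be the image of the polynomials of degree at most $j$. In
order to treat contractions as well, we fix $\mathcal T\subset R_d$ and
put $K:=\G(\mathcal T)$. Let ${\sf M}$ be the algebraic matroid of $R_d$
over $K$. This is ${\sf M}_d(W)/\mathcal T$, with the elements of
$\mathcal T$ kept as loops. We assume that ${\sf M}$ has rank at least
$3$. The aim of this section is the following result.

\begin{proposition}\label{prop: rigidity}
Let $(g_x)_{x\in R_d}$ be a representation of ${\sf M}$ in an arbitrary
field extension $\LL/\K$. Then $\K$ has characteristic $p$, and there is
a ring homomorphism $\sigma:R\to\LL$ such that $\sigma(x)$ and $g_x$ are
interalgebraic over $\K$ for all $x\in R_d$. If $\G\subset\K$, then
$\sigma$ can be chosen to be the identity on $\G$.
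\end{proposition}

Let $\Omega$ be an algebraic closure of $\LL$, and let $k\subset\Omega$
be the algebraic closure of $\K$. Elements of $R$ are called
\emph{independent} if they are algebraically independent over $K$, and
\emph{constant} if they are algebraic over $K$. We fix independent
coordinate functions $z_1,z_2,z_3\in R_1$. For any $x,y\in R$, at least
one $z_i$ is transcendental over $K(x,y)$.

For $x,y\in R_d$ put $\cl{x}:=[g_x]$, and let $\cl{x,y}$ be the
algebraic closure of $k(g_x,g_y)$. If $x,y$ are independent, then
$\cl x$ and $\cl y$ are linearly disjoint over $k$, because $k$ is
algebraically closed. In particular $\cl x\cap\cl y=k$.

We first recover the addition of $R$.

\begin{lemma}\label{lemma: addition}
The field $k$ has characteristic $p$, and there is an additive map
$\alpha:R_d\to\Omega/k$ with $[\alpha(x)]=\cl x$ for all $x$. If
$1\le j\le d$, any additive map $R_j\to\Omega/k$ with this property is
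the restriction of $\gamma\alpha$ for some nonzero $\gamma\in D(k)$.
\end{lemma}
\begin{proof}
For independent $x,y\in R_d$, we say that a pair fits $(x,y)$ if it fits
$(g_x,g_y,g_{x-y})$. Any three independent elements of $R_d$ and their
differences give a group configuration. Let $G$ and $a_1,a_2,a_3$ be
obtained from Theorem \ref{th: EH}(1) for $z_1,z_2,z_3$.

Put $\alpha(x):=0$ for constant $x$. For nonconstant $x\in R_d$, let $I$
be the set of $i$ such that $x,z_i$ are independent. Call a pair
$\{i,j\}$ good if $x,z_i,z_j$ are independent. If two pairs containing
$i$ are not good, then $i\notin I$ by submodularity. So either $I$ is a
good pair, or $I=\{1,2,3\}$ and at least two pairs are good. For each
good pair $\{i,j\}$, Lemma \ref{lemma: fitting}(2) gives $c$ such that
$(a_i,c)$ fits $(z_i,x)$ and $(a_j,c)$ fits $(z_j,x)$. Two good pairs
share an index, so they give the same $c$ by Lemma
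\ref{lemma: fitting}(1). We put $\alpha(x):=c\in G(\Omega)/G(k)$. Then
$(a_i,\alpha(x))$ fits $(z_i,x)$ for every $i\in I$, and any one of
these conditions determines $\alpha(x)$. In particular, $\alpha(x)$ does
not change when a constant is added to $x$.

Let $x,y$ be independent, and choose $i$ with $x,y,z_i$ independent.
Apply Lemma \ref{lemma: fitting}(2) to the pair $(a_i,\alpha(x))$. The
third point must be $\alpha(y)$, so $[\alpha(x)-\alpha(y)]=\cl{x-y}$.
Using this for the pairs $(x+y,x)$ and $(x+y,y)$, we get
$$[\alpha(x+y)-\alpha(x)-\alpha(y)]\subset\cl y\cap\cl x=k.$$
Together with the remark on constants, this shows that
$\alpha(x+y)=\alpha(x)+\alpha(y)$ whenever $y$ is transcendental over
$K(x)$. For arbitrary $x,y\in R_d$, choose $z:=z_i$ transcendental over
$K(x,y)$. Then
$$\alpha(x+y)+\alpha(z)=\alpha(x+y+z)=\alpha(x)+\alpha(y+z)
=\alpha(x)+\alpha(y)+\alpha(z).$$
Thus $\alpha$ is additive. Since $p\,\alpha(z_1)=0$ and
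$\alpha(z_1)\ne0$, the skew field $D_G(k)$ has characteristic $p$. Hence
$G$ is the additive group and $k$ has characteristic $p$.

Finally, let $\alpha'$ be another such map on $R_j$. Theorem
\ref{th: EH}(2) gives $\gamma$ with $\alpha'(z_i)=\gamma\alpha(z_i)$ for
$i=1,2$. A nonconstant $x\in R_j$ is independent of $z_1$ or of $z_2$,
so $\alpha'(x)=\gamma\alpha(x)$ by Lemma \ref{lemma: fitting}(1).
\end{proof}

Next we show that multiplication acts on $\alpha$ through $D(\Omega)$.

\begin{lemma}\label{lemma: multiplication}
For any $\alpha$ as in Lemma \ref{lemma: addition} there is a ring
homomorphism $R\to D(\Omega)$, $x\mapsto\theta_x$, such that for
$x\in R_{d-1}$ we have $\theta_x\in D(\cl x)$ and
\begin{equation}\label{eq: theta}
\alpha(xy)=\theta_x\alpha(y)\ \text{ in }\Omega/\cl x
\qquad\text{whenever }y,\,xy\in R_d.
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta_0:=0$, and let $x\in R_{d-1}$ be nonzero. The elements
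$y\in R_d$ with $xy\in R_d$ form an additive group containing $R_1$. Let
$y,y'$ be two of them, algebraically independent over $K(x)$. Over the
base field $\cl x$, the pairs $(\alpha(y),\alpha(y'))$ and
$(\alpha(xy),\alpha(xy'))$ both fit $(g_y,g_{y'},g_{y-y'})$. By Theorem
\ref{th: EH}(2), a single element of $D(\cl x)$ satisfies
\eqref{eq: theta} for both $y$ and $y'$, and it is determined by either
equation.

Every $y$ transcendental over $K(x)$ has such a partner $y'$ among the
$z_i$. Two such elements $y$ which are dependent over $K(x)$ have a
common partner. So one element $\theta_x$ works for all of them. If $y$
is algebraic over $K(x)$, both sides of \eqref{eq: theta} vanish.

Let $x,y\in R_{d-1}$, and choose $z:=z_i$ transcendental over $K(x,y)$.
In $\Omega/\cl{x,y}$ we have $\alpha(z)\ne0$ and
$$\theta_{x+y}\alpha(z)=\alpha(xz)+\alpha(yz)=(\theta_x+\theta_y)\alpha(z).$$
If moreover $xy\in R_{d-1}$, then
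$$\theta_{xy}\alpha(z)=\alpha(xyz)=\theta_x\alpha(yz)
=\theta_x\theta_y\alpha(z).$$
Hence $\theta_{x+y}=\theta_x+\theta_y$, and
$\theta_{xy}=\theta_x\theta_y$ when $xy\in R_{d-1}$. Also $\theta_1=1$.

As $d-1\ge2$, the $\theta_x$ with $x\in R_1$ commute. They therefore
define a ring homomorphism from $\G[X_1,\ldots,X_N]$ to $D(\Omega)$. It
sends a polynomial of degree at most $d-1$, with class $x\in R$, to
$\theta_x$. Since $e\le d-1$, it vanishes on the ideal of $W$ and factors
through $R$.
\end{proof}

In characteristic zero an algebraic matroid can be represented by
differentials, and $\alpha$ could then be a derivation. The hypothesis
$d>p$ excludes this.

\begin{lemma}\label{lemma: no derivation}
If $x\in R_{d-1}$ is nonconstant, then $\theta_x\notin k(\!(F)\!)$.
\end{lemma}
\begin{proof}
We first prove a claim. Let $u,y\in R_{d-1}$ be independent, with
$uy\in R_d$ and $\theta_u\in D(k)$. Then $\theta_y\in D(k)$ and
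\begin{equation}\label{eq: Leibniz}
\alpha(uy)=\theta_u\alpha(y)+\theta_y\alpha(u)\ \text{ in }\Omega/k.
\end{equation}
Indeed, by \eqref{eq: theta} the class $\alpha(uy)-\theta_u\alpha(y)$
has a representative $c\in\cl u$. Let $a\in\cl u$ represent $\alpha(u)$,
and write $\theta_y=Q^{-1}P$, where $P,Q$ have coefficients in $\cl y$.
Modulo $\cl y$ we have $c=\alpha(uy)=\theta_ya$, so
$Q(c)-P(a)\in\cl y$.

Choose a $k$--linear form $\lambda:\cl y\to k$ such that the polynomial
$\lambda(Q)$, obtained by applying $\lambda$ to the coefficients of $Q$,
is nonzero. By linear disjointness, $\lambda$ extends to a
$\cl u$--linear form on the ring generated by $\cl u$ and $\cl y$. This
gives $\lambda(Q)(c)-\lambda(P)(a)\in k$. So $c=\gamma a$ in $\Omega/k$,
where $\gamma:=\lambda(Q)^{-1}\lambda(P)\in D(k)$. As $a\notin\cl y$, we
get $\theta_y=\gamma$, and the claim follows.

Now suppose that $\theta_x\in k(\!(F)\!)$, and write $Q\theta_x=P$ with
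$Q\ne0$. These equations are $k$--linear in the coefficients of $P$ and
$Q$. Applying a linear form as above, we see that $\theta_x\in D(k)$. By
the claim, $\theta_u\in D(k)$ for some $u:=z_i$. Let $w:=z_j$ with
$j\ne i$. Since $p\le d-1$, we may apply the claim to $y:=u^nw$ for
$0\le n<p$. By induction, \eqref{eq: Leibniz} yields
$$\alpha(u^nw)=\theta_u^n\,\alpha(w)+n\,\theta_u^{n-1}\theta_w\,\alpha(u)
\qquad(1\le n\le p).$$
For $n=p$ this gives $\cl{u^pw}\subset\cl w$. This is impossible,
because $u^pw$ and $w$ are independent.
\end{proof}

As for a Drinfeld module \cite{Drinfeld74}, we want to obtain a
homomorphism $R\to\Omega$ by taking constant terms. The next lemma
allows us to do so.

\begin{lemma}\label{lemma: commuting}
Let $A,B\subset\Omega$ be algebraically closed extensions of $k$,
linearly disjoint over $k$. Let $\sum a_iF^i\in A(\!(F)\!)$ and
$\sum b_jF^j\in B(\!(F)\!)$ be commuting series, neither of which lies
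in $k(\!(F)\!)$. Then $a_i=0$ for $i<0$, and $a_0\notin k$.
\end{lemma}
\begin{proof}
For every $n$ we have the identity
\begin{equation}\label{eq: commutator}
\sum_{i+j=n}\big(a_i\,b_j^{p^i}-a_i^{p^j}b_j\big)=0,
\end{equation}
which may be read in $A\otimes_kB$. Let $\mu$ and $\nu$ be the least
indices with $a_\mu\notin k$ and $b_\nu\notin k$. Take $n:=\mu+\nu$ and
project to $(A/k)\otimes_k(B/k)$. What remains is the equality of
nonzero tensors
$$a_\mu\otimes b_\nu^{p^\mu}=a_\mu^{p^\nu}\otimes b_\nu.$$
Hence $a_\mu^{p^\nu}\in ka_\mu+k$. As $a_\mu$ is transcendental over $k$,
we get $\nu=0$. In the same way $\mu=0$.

Suppose that the least $n$ with $a_n\ne0$ is negative, so that
$a_n\in k$. For this $n$, the nonzero terms of \eqref{eq: commutator}
have $j\le0$, and those with $j<0$ lie in $A$. Therefore
$a_n(b_0^{p^n}-b_0)\in A\cap B=k$. This contradicts the transcendence of
$b_0$.
\end{proof}

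\begin{proof}[Proof of Proposition \ref{prop: rigidity}]
Let $x\in R_{d-1}$ be nonconstant, and choose $z_i$ independent of $x$.
By Lemmas \ref{lemma: no derivation} and \ref{lemma: commuting}, applied
to $\theta_x$ and $\theta_{z_i}$, the series $\theta_x$ is a power
series with constant term in $\cl x\setminus k$. The nonconstant
elements of $R_1$ generate the ring $R$, since $c=(c+z_1)-z_1$. So all
the $\theta_x$ are power series. Their constant terms define a ring
homomorphism $\sigma:R\to\Omega$, with $[\sigma(x)]=\cl x$ for
$x\in R_{d-1}$.

We extend the last equality to $R_d$. By Lemma \ref{lemma: addition} we
may multiply $\alpha$ by an element of $D(k)$ so that it agrees with
$\sigma$ modulo $k$ on $R_{d-1}$. Let $\theta'$ be the homomorphism of
Lemma \ref{lemma: multiplication} for this new $\alpha$. Let $x\in R_1$,
and let $z:=z_i$ be transcendental over $K(x)$. As $xz\in R_{d-1}$, in
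$\Omega/\cl x$ we have
$$\theta'_x\alpha(z)=\alpha(xz)=\sigma(x)\alpha(z).$$
So $\theta'_x=\sigma(x)$ for $x\in R_1$, and hence for all $x\in R$.

If $x\in R_1$ and $y\in R_{d-1}$ are independent, \eqref{eq: theta} now
shows that $\alpha(xy)-\sigma(xy)$ vanishes modulo $\cl x$ and modulo
$\cl y$, and hence modulo $k$. Such products generate the additive group
$R_d$. Indeed, in an arbitrary product $xy$ with $x\in R_1$ and
$y\in R_{d-1}$ we may assume that $y$ is nonconstant, by writing
$y=(y+z_1)-z_1$ if necessary. Then $xy=(x+z)y-zy$, with $z:=z_i$
transcendental over $K(x,y)$. Thus $\alpha$ agrees with $\sigma$ modulo
$k$ on $R_d$, and $[\sigma(x)]=\cl x$ for all $x\in R_d$.

It remains to descend to $\LL$. An automorphism $\tau$ of $\Omega$ over
$\LL$ preserves $k$ and each field $\cl x$. By Lemma
\ref{lemma: addition}, the homomorphism $\sigma':=\tau\circ\sigma$
agrees with $\gamma\sigma$ modulo $k$ on $R_d$, for some nonzero
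$\gamma\in D(k)$. Let $x\in R_1$ and let $z:=z_i$ be transcendental over
$K(x)$. Computing $\sigma'(xz)$ in $\Omega/\cl x$ in two ways, we get
$$\sigma'(x)\,\gamma=\gamma\,\sigma(x)\quad\text{in }D(\cl x).$$
If the series $\gamma$ has order $j$, the coefficients of $F^j$ give
$\tau(\sigma(x))=\sigma(x)^{p^j}$. The element $\sigma(z_1)$ is
transcendental over $\F_p$ and has a finite orbit under $\tau$, so
$j=0$.

Hence every $\tau$ fixes $\sigma(R)$ pointwise, and $\sigma(R)$ is purely
inseparable over $\LL$. As $R$ is finitely generated, composing $\sigma$
with a power of $F$ makes it take values in $\LL$. If $\G\subset\K$, then
$\sigma$ acts on $\G$ as a power of $F$, and composing with a further
power makes it the identity on $\G$.
\end{proof}

\section{Polynomial and rational representability of algebraic matroids}
\label{section: main}

If the elements $g_x$ of Proposition \ref{prop: rigidity} are
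polynomials, then each $\sigma(x)$ is a rational function which is
interalgebraic with a polynomial. A single such function, for example
$X_1+1/X_1$, need not be a polynomial. We now show that the ring
structure rules out denominators.

\subsection{A criterion for polynomiality}

Let $k$ be an algebraically closed field of any characteristic. We say
that a nonconstant $f\in k(\bfs X)$ is \emph{of polynomial type} if it
is algebraic over $k(g)$ for some $g\in k[\bfs X]$. By Theorem
\ref{th: Luroth}, applied to $k(f,g)$, we can then write $f=P(h)/Q(h)$,
with $h\in k[\bfs X]$ and $P,Q$ coprime univariate polynomials. The
B\'ezout identity for $P$ and $Q$ shows that this fraction is in lowest
terms in $k[\bfs X]$. In particular, the denominator of $f$ is algebraic
over $k(f)$.

\begin{lemma}\label{lemma: four products}
Let $x,y\in k(\bfs X)$ be algebraically independent. Suppose that the
four functions $f_{ab}:=(x-a)(y-b)$, with $a,b\in\{0,1\}$, are of
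polynomial type. Then $xy$ or $1/(xy)$ is a polynomial.
\end{lemma}
\begin{proof}
Write $f_{ab}=P_{ab}(h_{ab})/Q_{ab}(h_{ab})$ as above. For an
irreducible polynomial $\pi\in k[\bfs X]$ we have
$$\operatorname{ord}_\pi Q_{ab}(h_{ab})=
\max\{0,\,-\operatorname{ord}_\pi(x-a)-\operatorname{ord}_\pi(y-b)\}.$$
This number is independent of $a$ if $\operatorname{ord}_\pi x<0$, it is
independent of $b$ if $\operatorname{ord}_\pi y<0$, and it is zero
otherwise. Consequently, for some $\kappa\in k^*$,
\begin{equation}\label{eq: denominators}
Q_{00}(h_{00})\,Q_{11}(h_{11})=\kappa\,Q_{01}(h_{01})\,Q_{10}(h_{10}).
\end{equation}

Assume that $xy$ is not a polynomial, so that $Q_{00}$ is nonconstant.
Regard $\rho:=P_{00}/Q_{00}$ as a map $\PP^1\to\PP^1$, and put
$c:=\rho(\infty)$. Let $H$ be an algebraic closure of $k(u)(\!(t)\!)$,
with its $t$--adic valuation $v$. Define a $k$--embedding
$\iota:k(x,y)\to H$ by
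$$(\iota(x),\iota(y)):=
\begin{cases}
\big((c+t)/u,\ u\big)&\text{if }c\ne\infty,\\
\big(1+ut,\ 1/t\big)&\text{if }c=\infty.
\end{cases}$$
The residues of $\iota(f_{00})$, $\iota(f_{01})$, $\iota(f_{10})$,
$\iota(f_{11})$ are
$$c,\qquad c-c/u,\qquad c-u,\qquad c+1-u-c/u$$
in the first case, and $\infty,\infty,u,u$ in the second. If an element
$f\in H$ has a residue transcendental over $k$, then $v$ is trivial on
the algebraic closure of $k(f)$. This always applies to $\iota(f_{10})$
and $\iota(f_{11})$. It also applies to $\iota(f_{01})$ when
$c\ne0,\infty$.

Fix $\eta'\in H$ with $P_{01}(\eta')/Q_{01}(\eta')=\iota(f_{01})$, and
let $\eta\in H$ be any solution of $\rho(\eta)=\iota(f_{00})$. Since
$x=f_{00}-f_{01}$, we have $k(x,y)=k(f_{00},f_{01})$. So $h_{00},h_{01}$
are algebraically independent over $k$, as are $\eta,\eta'$. The
assignment $h_{00}\mapsto\eta$, $h_{01}\mapsto\eta'$ therefore defines an
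extension of $\iota$ to $k(h_{00},h_{01})$. Extend it further to the
algebraic extension generated by $h_{10}$ and $h_{11}$. Taking
valuations in \eqref{eq: denominators}, we obtain
\begin{equation}\label{eq: valuations}
v(Q_{00}(\eta))=v(Q_{01}(\eta'))\qquad\text{for every solution }\eta.
\end{equation}

The residues of the solutions $\eta$ are exactly the points of
$\rho^{-1}(c)\subset\PP^1$. To see this, homogenize
$P_{00}-\iota(f_{00})Q_{00}$ to a binary form of degree $\deg\rho$, and
scale it to be primitive over the valuation ring of $H$. It is a product
of primitive linear forms, and its reduction defines $\rho^{-1}(c)$.

As $Q_{00}$ is nonconstant, $v(Q_{00}(\eta))<0$ holds if and only if
$\eta$ has residue $\infty$. This is the case for some solution, because
$\rho(\infty)=c$. From \eqref{eq: valuations} we deduce that
$$v(Q_{01}(\eta'))<0\qquad\text{and}\qquad\rho^{-1}(c)=\{\infty\}.$$
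The inequality forces $c\in\{0,\infty\}$. The equality excludes
$c=\infty$, since $Q_{00}$ has a root. So $c=0$ and $P_{00}$ has no
roots, which means that $1/(xy)$ is a polynomial.
\end{proof}

To eliminate the second alternative we use a cubic with two reducible
fibers.

\begin{proof}[Proof of Proposition \ref{prop: criterion}]
We may assume that $\K$ is algebraically closed. Let $w$ be $y$ or
$y+1$, and put
$$f:=x\,(1+w+xw),\qquad\text{so that}\qquad f+1=(1+x)(1+xw).$$
In each product the two factors are algebraically independent, and their
degrees in $x,y$ add up to $3$. So Lemma \ref{lemma: four products}
applies to both pairs of factors. If $f$ is not a polynomial, then
neither is $f+1$, and thus $1/f$ and $1/(f+1)$ are polynomials. But
$$\Big(1+\frac1f\Big)\Big(1-\frac1{f+1}\Big)=1,$$
and the units of $\K[\bfs X]$ are constant, while $f$ is not. Hence $f$
is a polynomial for both choices of $w$.

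The difference of these two polynomials is $x^2+x$. So $x$ is integral
over $\K[\bfs X]$, and therefore it is a polynomial. The same holds for
$y$ by symmetry.
\end{proof}

\subsection{Separation of the classes}

\begin{proof}[Proof of Theorem \ref{th: main}]
Put $m:=\dim W$. A dominant morphism, or a dominant rational map, from
$\A^s$ to $W$ over $\K$ is an embedding of the domain
$R\otimes_\G\K$ into $\K[\bfs X]$, or into $\K(\bfs X)$. Extension of
scalars preserves transcendence degrees, so the image of $R_d$
represents ${\sf M}_d(W)$ over $\K$. This proves that the geometric
conditions are sufficient.

Conversely, suppose that ${\sf M}_d(W)$ is a minor of a rational matroid
over an arbitrary field $\K$. Then it has a representation in
$\K(\bfs X)/\K'$ for some intermediate field $\K'$. Proposition
\ref{prop: rigidity}, with $\mathcal T:=\emptyset$, gives a homomorphism
$\sigma:R\to\K(\bfs X)$. The finite field $\sigma(\G)$ is contained in
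$\K$, which proves the last assertion of the theorem.

If $\G\subset\K$, we take $\sigma$ to be the identity on $\G$. It sends a
base of ${\sf M}_d(W)$ to $m$ elements which are algebraically
independent over $\K'$, and hence over $\K$. As $R\otimes_\G\K$ is a
finitely generated domain of dimension $m$, the induced map
$R\otimes_\G\K\to\K(\bfs X)$ is injective. So $W$ is unirational over
$\K$, and (2) follows.

Finally, suppose that $\K'=\K$ and that the representation consists of
polynomials $g_x$. Let $x\in R_1$. If $x$ is constant, then
$\sigma(x)\in\K$. Otherwise, choose $z_i$ independent of $x$. An integer
linear combination of monomials of degree at most $3$ in
$\sigma(x),\sigma(z_i)$ equals $\sigma(w)$ for some
$w\in R_3\subset R_d$, so it is algebraic over $\K(g_w)$. By Proposition
\ref{prop: criterion}, $\sigma(x)$ is a polynomial. Thus
$\sigma(R)\subset\K[\bfs X]$, which proves (1).
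\end{proof}

\begin{proof}[Proof of Theorem \ref{th: hierarchy}]
Only the second inclusion needs an argument. Let a matroid be
represented by $u_i/v$, with $u_i,v\in\G[\bfs X]$. Take a new variable
$X_0$. The polynomial $X_0v$ is transcendental over $\G(\bfs X)$, and
$X_0u_i=(X_0v)(u_i/v)$. Hence the given matroid is obtained from that of
the polynomials $X_0v$ and $X_0u_i$ by contracting $X_0v$.

We now give the three examples. The variety $W_1:=\{X_1X_2=1\}\subset\A^4$
is rational over $\G$. Over no field is there a dominant morphism
$\A^s\to W_1$, because its first coordinate would be a unit of a
polynomial ring. By Theorem \ref{th: main}, ${\sf M}_{p+1}(W_1)$ is
rational over $\G$ and is not polynomial over any field.

For the other two examples, put $T:=X_2^p-X_2-X_1^{p+1}$. Let $c$ be an
element of an algebraically closed field $k$ of characteristic $p$. The
plane curve $\{T=c\}$ has the homogeneous equation
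$$X_2^pX_0-X_2X_0^p-X_1^{p+1}-cX_0^{p+1}=0.$$
The partial derivatives are $X_2^p-cX_0^p$, $-X_1^p$ and $-X_0^p$, so
the curve is smooth, of genus $p(p-1)/2>0$. By Theorem \ref{th: Luroth},
its function field does not embed over $k$ in any field $k(\bfs X)$.

The matroid ${\sf M}_{p+1}(\A^4)$ is polynomial over $\G$, and its
contraction by $T$ has rank $3$. Suppose that this contraction is
rational over a field $\K$. By Proposition \ref{prop: rigidity}, with
$\mathcal T:=\{T\}$, the field $\K$ has characteristic $p$ and there is
a homomorphism $\sigma$ from $\G[X_1,\ldots,X_4]$ to a purely
transcendental extension of $\K$. As $T$ is a loop and $X_1$ is not, we
have $c:=\sigma(T)\in\K$ and $\sigma(X_1)\notin\K$. So
$(\sigma(X_1),\sigma(X_2))$ is a nonconstant point of the curve
$\{T=c\}$, which is impossible. Thus a contraction of a polynomial
matroid is not rational over any field. This proves that the second
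inclusion is strict, and also the assertion on contractions.

Finally, $W_2:=\{T=0\}\subset\A^4$ is the product of a curve of positive
genus and a plane, so it is not unirational over any extension of $\G$.
By Theorem \ref{th: main}, the algebraic matroid ${\sf M}_{p+2}(W_2)$ is
not a minor of a polynomial matroid over any field.
\end{proof}

\begin{remark}
Every matroid of rank at most $2$ is polynomial over every field. Indeed,
the monomials $X_1^iX_2$ are pairwise algebraically independent, and one
can assign one of them to each parallel class.
\end{remark}

\subsection{A matroid on twelve elements}

Let $\zeta$ be a primitive complex cube root of unity. The Dowling
geometry ${\sf Q}$ of Theorem \ref{th: Dowling} is the linear matroid of
the vectors
$$e_1,\ e_2,\ e_3,\qquad e_{ij}^a:=e_i-\zeta^ae_j\quad
(1\le i<j\le3,\ a\in\Z/3\Z)$$
of $\Q(\zeta)^3$. The theorem is the union of the two lemmas below, which
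do not use Section \ref{section: representations}. The first is an
analogue in characteristic $3$ of the rationality theorem of Oguiso and
Truong \cite{OgTr15} for the quotient of the cube of an elliptic curve
by a group of order $6$.

\begin{lemma}
The matroid ${\sf Q}$ is rational over $\F_3$.
\end{lemma}
\begin{proof}
The elliptic curve $E:y^2=x^3-x$ over $\F_3$ has the automorphism
$\omega(x,y):=(x+1,y)$ of order $3$, so
$\Z[\omega]\cong\Z[\zeta]$. Let $P_i:=(x_i,y_i)$, for $i=1,2,3$, be
independent generic points of $E$. The values of the function $y^2$ at
the twelve points $P_i$ and $P_i-\omega^aP_j$ represent ${\sf Q}$. They
lie in the subfield $\LL\subset\F_3(E^3)$ fixed by the diagonal action of
the group $\{\pm\omega^a\}$ of order $6$. We show that $\LL$ is purely
transcendental over $\F_3$.

The elements $t:=y_1^2$, $u_i:=x_i-x_1$ and $w_i:=y_i/y_1$, for $i=2,3$,
belong to $\LL$. Adjoining $x_1$ and $y_1$ to the field that they
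generate gives $\F_3(E^3)$, by an extension of degree at most $6$. So
they generate $\LL$. They satisfy $t(w_i^2-1)=u_i^3-u_i$. Put
$$\lambda:=\frac{w_3-1}{w_2-1},\qquad\mu:=\frac{w_3+1}{w_2+1}.$$
Then $\lambda\ne\mu$, since $w_2\ne w_3$, and we have
$$\lambda\mu=\frac{u_3^3-u_3}{u_2^3-u_2},\qquad
w_2=\frac{\lambda+\mu-2}{\lambda-\mu},\qquad
w_3=1+\lambda(w_2-1).$$
Hence $\LL=\F_3(u_2,u_3,\lambda)$, and this field has transcendence
degree $3$.
\end{proof}

For the second lemma we force the group of a configuration to be an
elliptic curve through its skew field, a method which goes back to
\cite{EvHr91}. We then compare the polar divisors of five polynomials.

\begin{lemma}
The matroid ${\sf Q}$ is not polynomial over any field of characteristic
$3$.
\end{lemma}
\begin{proof}
Suppose that polynomials $g_i,g_{ij}^a\in k[\bfs X]$ represent
${\sf Q}$. We may assume that $k$ is algebraically closed. Let $\Omega$
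be an algebraic closure of $k(\bfs X)$. For all $a,b\in\Z/3\Z$, the
elements $g_1,g_2,g_3,g_{12}^a,g_{13}^{a+b},g_{23}^b$ form a group
configuration $\mathcal C(a,b)$. Let $G$ and $P_1,P_2,P_3$ be given by
Theorem \ref{th: EH}(1) for $\mathcal C(0,0)$.

Fix $a$. Lemma \ref{lemma: fitting}(2) completes $(P_2,P_3)$ to a triple
$(P_1',P_2,P_3)$ for $\mathcal C(a,0)$. It also completes $(P_1,P_3)$ to
a triple $(P_1,P_2',P_3)$ for $\mathcal C(a,-a)$. The pairs $(P_1',P_2)$
and $(P_1,P_2')$ both fit $(g_1,g_2,g_{12}^a)$, so
$P_1=\gamma_aP_1'$ and $P_2'=\gamma_aP_2$ for some nonzero
$\gamma_a\in D_G(k)$. It follows that
$$[g_{12}^a]=[P_1-\gamma_aP_2],\qquad
[g_{13}^a]=[P_1-\gamma_aP_3],\qquad
[g_{23}^{-a}]=[P_2-\gamma_a^{-1}P_3].$$
The dependence of $g_{12}^a$, $g_{23}^{-b}$ and $g_{13}^{a-b}$ gives
$\gamma_a\gamma_b^{-1}=\gamma_{a-b}$. The $\gamma_a$ are distinct, so
they form a group of order $3$, and $\gamma_0+\gamma_1+\gamma_2=0$.
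Neither $\Q$ nor a skew field of characteristic $3$ contains such a
group. Hence $G$ is an elliptic curve $E$.

Choose an integer $n\ge1$ such that each $\phi_a:=n\gamma_a$ is an
endomorphism of $E$; it has degree $n^2$. Lift $P_1,P_2$ to $E(\Omega)$,
and consider the five pairs
$$(f_i,S_i):=(g_i,P_i)\quad(i=1,2),\qquad
(f_{3+a},S_{3+a}):=(g_{12}^a,\ nP_1-\phi_aP_2)\quad(a=0,1,2).$$
As $[f_i]=[S_i]$, the field $k(f_i,S_i)$ is the function field of a
smooth projective curve $C_i$, with finite morphisms $f_i:C_i\to\PP^1$
and $S_i:C_i\to E$. Put $\lambda_i:=\deg S_i/\deg f_i>0$, where the
degrees are those of these two morphisms.

Let $Y$ be a normal projective variety containing $\A^s$ as a dense open
subset, on which each $f_i$ extends to a morphism to $\PP^1$. For
instance, normalize the closure of the graph of $(f_1,\ldots,f_5)$ in
$\PP^s\times(\PP^1)^5$. The effective Cartier divisors
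$\Delta_i:=f_i^*(\infty)$ are supported on $Y\setminus\A^s$. Let $Z$ be
the normalization of $Y$ in $k(\bfs X)(P_1,P_2)$. Since $Z$ is normal and
$C_i$ is finite over $\PP^1$, the map $f_i:Z\to\PP^1$ factors through a
morphism $Z\to C_i$. In particular each $S_i$ is a morphism $Z\to E$.

Let $\Gamma\to Z$ be a morphism from a smooth projective curve. The
degree is a quadratic form on the group of morphisms $\Gamma\to E$, by
the theorem of the cube \cite[\S 6]{Mumford70}. Since
$\phi_0+\phi_1+\phi_2=0$, we obtain
$$\sum_{i=3}^5\deg(S_i|_\Gamma)=
3n^2\big(\deg(S_1|_\Gamma)+\deg(S_2|_\Gamma)\big).$$
Moreover $\deg(S_i|_\Gamma)=\lambda_i\deg(f_i|_\Gamma)$, and every curve
of $Y$ is the image of some $\Gamma$. So the $\Q$--divisor
$$\Delta:=\lambda_3\Delta_3+\lambda_4\Delta_4+\lambda_5\Delta_5
-3n^2(\lambda_1\Delta_1+\lambda_2\Delta_2)$$
is numerically trivial on $Y$.

A nonzero multiple of $\Delta$ therefore has its class in
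$\operatorname{Pic}^0(Y)$. As $Y$ is normal, this is the group of points
of an abelian variety (see \cite[\S\S 9.5--9.6]{Kleiman05} for both
facts), and so it is a divisible subgroup of the divisor class group of
$Y$. On the other hand, $k[\bfs X]$ is factorial and its units are
constant. Hence the class group is freely generated by the prime
divisors contained in $Y\setminus\A^s$. It follows that
$\operatorname{Pic}^0(Y)=0$, and that $\Delta=0$ as a divisor. In
particular, at any point of $Z$ where $f_1$ is infinite, so is one of
$f_3,f_4,f_5$.

Let $c\in C_1$ be a pole of $f_1$. The morphism $Z\to C_1\times E$ with
second component $S_2$ is dominant, hence surjective. So for each
$P\in E(k)$ there is a point of $Z$ above $(c,P)$, and some $f_{3+a}$ is
infinite there. This means that $nS_1(c)-\phi_aP$ is the image in $E$ of
one of the finitely many poles of $f_{3+a}$ on $C_{3+a}$. Each $\phi_a$
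has finite fibers, so this can hold for only finitely many $P$, a
contradiction.
\end{proof}

\subsection{A consequence for entropy approximations}\label{subsec: entropy}

Let $V$ be the variety associated with a representation of a matroid
$(\mathcal E,r)$ over $\G$, and assume that $V$ is absolutely
irreducible. For a finite extension $\F$ of $\G$ with $q$ elements, the
polymatroid $h_\F$ of \cite{Matus24,Matera25} assigns to
$\mathcal A\subset\mathcal E$ the entropy of the
$\mathcal A$--coordinates of a uniform point of $V(\F)$, divided by
$\ln q$. In particular $h_\F(\mathcal E)=\ln|V(\F)|/\ln q$. The bounds of
\cite{Matera25} contain a term of order $1/(q^{1/2}\ln q)$, which comes
from estimating this quantity. We show that the error at $\mathcal E$ is
smaller for parametrized varieties, while for general algebraic matroids
no choice of $V$ need achieve this.

\begin{corollary}\
\begin{enumerate}
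\item If $V$ comes from a representation by rational functions over
$\G$, then
$h_\F(\mathcal E)-r(\mathcal E)=\mathcal O(1/(q\ln q))$.
\item Let $C$ be an absolutely irreducible affine $\G$--curve of
geometric genus $g$, and let $d$ be as in Theorem \ref{th: main} for
$W:=C\times\A^2$. For every representation of ${\sf M}_d(W)$ over $\G$
with $V$ absolutely irreducible,
$$\limsup_{q\to\infty}\ q^{1/2}\ln q\;
\big|h_\F(\mathcal E)-r(\mathcal E)\big|\ge2g.$$
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that $r(\mathcal E)\ge1$. Taking logarithms in
\eqref{eq: Albanese}, we get
$$\big(h_\F(\mathcal E)-r(\mathcal E)\big)\ln q=
-q^{-1}(\omega_1^n+\cdots+\omega_{2a}^n)+\mathcal O(q^{-1}).$$
In (1) the variety $V$ is unirational. A rational map from an affine
space to an abelian variety is constant, so $a=0$.

In (2), Proposition \ref{prop: rigidity} with $\LL:=\G(V)$ gives a
dominant rational map from $V$ to $C$. So $\operatorname{Alb}V$ maps onto
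the Jacobian of the smooth projective model of $C$, and $a\ge g$. By
simultaneous Diophantine approximation, all the numbers
$\omega_i^n/q^{1/2}$ tend to $1$ along some sequence $n\to\infty$. The
assertion follows.
\end{proof}

\section{Conclusions}

Over a finite field, representability by polynomials, by rational
functions, and by elements of an arbitrary extension are three different
properties of a matroid, and only the last one is inherited by minors.
For the matroids ${\sf M}_d(W)$ with $\dim W\ge3$ and $d>\max\{p,e\}$,
the first two amount to $W$ being dominated by an affine space through a
morphism and through a rational map, respectively. A general test for
either property would therefore also test the corresponding property of
varieties of dimension at least three over finite fields.

We do not know the least number of elements for which the classes
differ. Twelve elements suffice to separate polynomial from rational
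matroids in characteristic $3$, but our examples of algebraic matroids
that are not rational are much larger.

\end{document}
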